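# On the Width of Invariant Representations: Universal Existence and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRMv2 penalty of Khezeli et al. (2021) was motivated by the observation that known failures of Invariant Risk Minimization have ill-conditioned Gram matrices. We ask how many features a representation can keep when its penalty is zero and its Gram matrices are well-conditioned, and whether such a representation can be computed. Any $E\le d$ environments on $d$ features admit one of width $d-E+1$, with no causal assumption, and for almost all data none is wider. The cost of finding it is governed by a coordinate-free number $\chi$, which compares the variation of the Gram matrices across environments with that of the feature–label correlations. For $\chi<1/2$ the representation is unique, and a simple iteration converges to it linearly. The search problem is solvable in polynomial time for $\chi\le 1/2$. It is PPAD-complete under any bound on $\chi$ in $(1/2,1)$, even with condition numbers arbitrarily close to one. With vector labels it is PPA-complete at width one. We also give a counterexample to the recovery theorem stated for IRMv2, and a replacement.

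## 1 Introduction

A predictor trained on pooled data exploits every correlation in that data, including those that will not survive a change of conditions. Invariant Risk Minimization (IRM) (Arjovsky et al., 2019) keeps the training environments apart and seeks a representation on which one classifier is optimal in all of them. In practice a penalty enforces this requirement, and such penalties can be small or zero on representations that use spurious features (Rosenfeld et al., 2021; Kamath et al., 2021; Huh and Baidya, 2022).

Khezeli et al. (2021) relate these failures to the Gram matrix of the representation. They argue that it is ill-conditioned in the example of Rosenfeld et al. (2021), and they normalize the penalty by it to obtain IRMv2. They conclude by suggesting that surplus degrees of freedom in an invariant representation show up as ill-conditioning. This raises two questions. How wide can a representation be if its penalty vanishes and its Gram matrices are well-conditioned? And does good conditioning make such a representation easy to find?

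### 1.1 Contributions

We show that discarding $E-1$ directions always suffices to make $E$ environments agree, without worsening any condition number (Theorem 1). The closest earlier result is that of Rosenfeld et al. (2021, Theorem 5.1), who obtain this count by an explicit construction for the logistic loss in an isotropic Gaussian model. Ours holds for arbitrary distributions with strictly convex risks. Arjovsky et al. (2019) describe linear invariant predictors as an intersection of ellipsoids through the origin, and give conditions under which invariance extends to new environments. Our proof uses the topological lemma behind the center transversal theorem (Živaljević and Vrećica, 1990; Dol'nikov, 1992).

Our main result is a sharp threshold for computing this representation (Theorems 2 and 3). The threshold depends on how the Gram matrices differ from one another, and no bound above one on their condition numbers removes the hardness. Gu et al. (2025) prove that it is NP-hard to decide whether a nontrivial invariant *subset of variables* exists. Here the search is over subspaces, as in IRM, and a solution is guaranteed to exist. Efficient algorithms are known under structural models (Wang et al., 2022; Wang et al., 2024), whereas our condition involves only the observed second moments. We are not aware of an earlier PPAD- or PPA-completeness result for invariant prediction.

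All results concern population moments.

### 1.2 Organization

Section 2 expresses IRMv2 in terms of subspaces, and Section 3 determines the attainable width. Section 4 gives the algorithm and Section 5 the complexity results. Section 6 treats the Gaussian model, and Section 7 concludes. Proofs are in the Appendix.

## 2 Background: Invariance Penalties and Subspaces

### 2.1 The IRMv2 Penalty

There are $E\ge2$ environments with features $X^e\in\mathbb R^d$ and labels $Y^e$. The features may be raw inputs or the activations of a fixed network. Unless stated otherwise, labels are scalar and the risk of $v\in\mathbb R^d$ is $R_e(v)=\mathbf E(v^\top X^e-Y^e)^2$. Put

$$A_e=\mathbf E[X^eX^{e\top}]\succ0,\qquad b_e=\mathbf E[X^eY^e],\qquad g_e(v)=A_ev-b_e .$$

Bars denote averages over environments. We write $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, $\kappa(\cdot)$ for the condition number, and $\Pi_V$ for the orthogonal projection onto $V$.

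A *representation of width $k$* is $\varphi(X)=\Phi X$, where $\Phi\in\mathbb R^{k\times d}$ has rank $k$. Its Gram matrices are $\mathcal I_e(\varphi)=\Phi A_e\Phi^\top$. Let $w_e^\star$ and $w^\star$ be the least-squares classifiers on $\varphi$ in environment $e$ and on the pooled data. The predictors $v_{e,V}=\Phi^\top w_e^\star$ and $v_V=\Phi^\top w^\star$ minimize $R_e$ and $\sum_eR_e$ over the row space $V$ of $\Phi$. The total IRMv2 penalty therefore depends only on $V$:

$$\rho(V)=\sum_e\big\|\mathcal I_e(\varphi)^{1/2}(w^\star-w_e^\star)\big\|^2=\sum_e\|v_V-v_{e,V}\|_{A_e}^2 .$$

We call $V$ *invariant* if $\rho(V)=0$. For $v\in V$ we have $\Pi_Vg_e(v)=\Pi_VA_e(v-v_{e,V})$. Hence, as in Lemma 3 of Khezeli et al. (2021),

$$\frac{\|\Pi_Vg_e(v)\|^2}{\lambda_{\max}(A_e)}\le\|v-v_{e,V}\|_{A_e}^2\le\frac{\|\Pi_Vg_e(v)\|^2}{\lambda_{\min}(A_e)}. \tag{1}$$

Thus $V$ is invariant exactly when some $v\in V$ has $g_e(v)\perp V$ for all $e$, and then $v=v_V$.

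### 2.2 The Role of the Width

IRMv2 runs gradient descent on $\mathcal L(\Phi)=\sum_eR_e(v_V)+\lambda\rho(V)$. One might hope that training switches off surplus features. It cannot, for the same reason that weight norms grow under weight normalization (Salimans and Kingma, 2016).

**Lemma 1.** *For any step size $\eta$, the update $\Phi'=\Phi-\eta\nabla\mathcal L(\Phi)$ satisfies $\Phi'\Phi'^\top\succeq\Phi\Phi^\top$.*

Training therefore stays on the Grassmannian $\mathrm{Gr}(k,d)$, a compact space on which $\rho$ is continuous. The penalty can approach zero only if an invariant representation of exactly the initial width exists.

## 3 The Critical Width

For predictors $W\in\mathbb R^{d\times m}$ with $m$ outputs and general risks $R_e(W)$, call $V$ invariant if a single $W$ minimizes every $R_e$ among matrices with columns in $V$. Define the *critical width*

$$k^\star=d-m(E-1).$$

**Theorem 1.** *Let each $R_e:\mathbb R^{d\times m}\to\mathbb R$ be strictly convex and attain its minimum.*

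*(a) For every $1\le k\le k^\star$ there is an invariant representation of width $k$ with $\kappa(\mathcal I_e(\varphi))\le\kappa(A_e)$ for all $e$.*

*(b) For the squared loss, any $A_1,\dots,A_E$, and almost every choice of the cross-moments $B_e=\mathbf E[X^eY^{e\top}]$, no invariant representation is wider than $k^\star$.*

The hypothesis covers the squared loss. It also covers the logistic loss when, in each environment, no hyperplane weakly separates the classes. The environments need not share any mechanism, and the theorem may be applied to the spurious features alone.

Return to scalar labels and the squared loss, with $E\le d$ and $k^\star=d-E+1$. Below the critical width there are uninteresting solutions: a subspace orthogonal to all the $b_e$ is invariant with predictor zero. At the critical width these disappear.

**Proposition 1.** *Suppose $aI\preceq A_e\preceq\kappa aI$ for all $e$, and $B=[b_1,\dots,b_E]$ has rank $E$. Let $G(v)=\sum_e(R_e(0)-R_e(v))$. Every invariant $V$ of width $k^\star$ satisfies*

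$$G(v_V)\ge\frac{\max_vG(v)}{\kappa\cdot\kappa(B^\top B)} .$$

For instance, let the $b_e$ be orthogonal and of equal length, so that the label correlates with a different direction in each environment. An exactly invariant predictor still obtains a fraction $1/\kappa$ of the risk reduction of pooled least squares.

## 4 Residual Projection: An Alternative to Gradient Descent

Given a predictor $v$, we discard the directions in which the environments' gradients at $v$ disagree, and refit on the pooled data:

$$N(v)=\mathrm{span}\{g_e(v)-\bar g(v):e\le E\}^\perp,\qquad T(v)=v_{N(v)} .$$

**Algorithm 1 (Residual projection).**

1. Set $v_0=0$.
2. For $t=0,1,\dots$, compute $V_t=N(v_t)$ and $v_{t+1}=v_{V_t}$.
3. Output a basis of $V_t$ once $\rho(V_t)\le\varepsilon$.

The first subspace $V_0$ is essentially the ISR-Mean estimator of Wang et al. (2022). It is invariant when the $A_e$ coincide, and the later steps correct for their differences.

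To measure these differences, call a nonzero $\alpha\in\mathbb R^E$ a *contrast* if $\sum_e\alpha_e=0$. Write $A_\alpha=\sum_e\alpha_eA_e$ and $b_\alpha=\sum_e\alpha_eb_e$, and define

$$\chi=\|\bar A^{-1/2}\bar b\|\;\sup_{\alpha\text{ contrast}}\frac{\|\bar A^{-1/2}A_\alpha\bar A^{-1/2}\|}{\|\bar A^{-1/2}b_\alpha\|},$$

with $\chi=\infty$ if some $b_\alpha$ vanishes. Like the IRMv2 penalty, $\chi$ is unchanged by invertible linear maps of the features. Let $r=\|\bar A^{-1/2}\bar b\|$ and $\mathcal B=\{v:\|v\|_{\bar A}\le r\}$.

**Theorem 2.** *Suppose $\chi<1$.*

*(a) No invariant representation is wider than $k^\star$. Those of width $k^\star$ are exactly the spaces $N(v)$ with $v\in\mathcal B$ and $T(v)=v$.*

*(b) The map $T$ sends $\mathcal B$ into itself and has Lipschitz constant at most $L=\chi/(1-\chi)$ there, in the norm $\|\cdot\|_{\bar A}$.*

*(c) If $\chi<1/2$, there is exactly one invariant subspace of dimension $k^\star$. The iterates $V_t$ converge to it, and $\rho(V_t)=O(L^{2t})$.*

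The constant $1/2$ in (c) cannot be raised. Take

$$A_1=I,\quad b_1=(1,0),\qquad A_2=\begin{pmatrix}1&\tau\theta\\ \tau\theta&1\end{pmatrix},\quad b_2=(1,\tau),$$

with $\theta>0$, so that $\chi\to\theta$ as $\tau\to0$. The invariant lines are spanned by the nonzero solutions $(t,x)$ of $t^2+x^2=t$ and $(2\theta t-1)x=0$. There is one for $\theta\le1/2$, and there are three for $\theta>1/2$. Our hardness proof perturbs a high-dimensional version of this bifurcation.

## 5 Complexity Results

### 5.1 Problem Setup

The search problem **Invariant Representation** is as follows. The input consists of rational moments $(A_e,b_e)_{e\le E}$ with $k^\star\ge1$, and a rational $\varepsilon>0$ in binary. The output is a rational representation of width $k^\star$ with $\rho\le\varepsilon$. Every such input arises from jointly Gaussian data.

A solution exists by Theorem 1 and rounding, and it can be checked in polynomial time. The problem is therefore not NP-hard unless NP = coNP (Megiddo and Papadimitriou, 1991). The relevant classes are PPAD, which captures Brouwer fixed points and Nash equilibria, and PPA $\supseteq$ PPAD, which captures the Borsuk–Ulam theorem (Papadimitriou, 1994; Aisenberg et al., 2020). Bounds on $\chi$ are understood as promises on the input.

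### 5.2 The Threshold

**Theorem 3.** *Consider scalar labels.*

*(a) On inputs with $\chi\le1/2$, Invariant Representation is solvable in polynomial time.*

*(b) For every fixed $\chi_0\in(1/2,1)$, it is PPAD-complete on inputs with $\chi\le\chi_0$.*

*For every fixed $\tau>0$, the hardness persists when $\|A_e-I\|\le\tau$ for all $e$, $\varepsilon=\Omega(E^{-12})$, and $k^\star=E^j$ for any fixed integer $j\ge0$.*

The hard representations may thus keep all but a vanishing fraction of the features. By (1), the hardness also holds for the gradient penalty of Arjovsky et al. (2019) on matrices $\Phi$ with orthonormal rows.

A different penalty is also unlikely to help gradient descent. Finding an approximate stationary point of an efficiently computable smooth function on a box lies in the local search class PLS (Fearnley et al., 2021). If such points of some penalty always yielded solutions, then PPAD would be contained in PLS.

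### 5.3 Vector Labels and Larger Widths

For $Y^e\in\mathbb R^m$, the matrices $B_e$ replace the vectors $b_e$, and the penalty is summed over label coordinates. The problem then captures the full difficulty of the parity argument behind Theorem 1.

**Theorem 4.** *With $m$ part of the input and $k^\star=1$, Invariant Representation is PPA-complete. This holds even if $\kappa(A_e)\le\kappa_0$ for all $e$, for any fixed $\kappa_0>1$.*

One step above the critical width, existence itself is hard to decide.

**Proposition 2.** *For scalar labels and $E=d+1$, it is NP-hard to decide whether an invariant representation of width $k^\star+1=1$ exists.*

## 6 Example: The Gaussian Structural Equation Model

Khezeli et al. (2021) study $Y=\pm1$ and $X=S(Z_c,Z_s)$. Given $Y$, the two blocks are independent, with

$$Z_c\sim\mathcal N(Y\mu_c,\sigma_c^2I_{d_c}),\qquad Z_s\sim\mathcal N(Y\mu_e,\sigma_e^2I_{d_s}).$$

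Their Theorem 1 states that, for $E>d_s$ non-degenerate environments, an invariant linear representation with a nonzero classifier does not use $Z_s$. When $E=d_s+1$, the representation $Z_c$ has exactly the critical width, and the statement fails there.

Take $d_c=d_s=1$, $S=I$, unit variances, $\mu_c=2/3$, $\mu_1=2$ and $\mu_2=1/8$. Their non-degeneracy conditions hold: in their notation $\alpha^1_2=16$, $\alpha_1^2=1/16$ and $\Gamma_1=\Gamma_2=3/4$. The representation $\varphi=(3Z_c+4Z_s)/5$ equals $s_eY$ plus standard Gaussian noise, with $s_1=2$ and $s_2=1/2$. Hence

$$w_e^\star=\frac{s_e}{1+s_e^2}=\frac25\qquad\text{in both environments.}$$

Its total risk is $1/5+4/5=1$, while the best linear predictor based on $Z_c$ has total risk $18/13$. IRMv2 therefore prefers $\varphi$ to $Z_c$ for every $\lambda$. Rotating $\varphi$ changes $w_1^\star-w_2^\star$ at the nonzero rate $7/50$, so by the implicit function theorem the failure persists on an open set of parameters.

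Theorem 2 gives a replacement that needs neither Gaussianity nor conditional independence.

**Corollary 1.** *Let $X=S(Z_c,Z_s)$ with $S$ invertible. Suppose the least-squares coefficients of $Y$ on $Z_c$ agree in $E=d_s+1$ environments, and $\chi<1/2$. Up to a change of basis, $Z_c$ is the only invariant representation of width at least $d_c$, and Algorithm 1 converges to it.*

In the Gaussian model with equal $\sigma_e$ and affinely independent $\mu_e$, scaling all means by $s\to0$ gives $\chi=O(s^2)$. The condition thus holds for sufficiently weak signals.

## 7 Conclusion

A vanishing penalty with well-conditioned Gram matrices is available at every width up to $d-E+1$, whatever the data. Whether it can be reached efficiently at that width depends on how the Gram matrices differ, with an exact threshold at $\chi=1/2$. Our hard instances use a growing number of environments. We have not determined the exact complexity class for scalar labels when $\chi$ is unrestricted, or for vector labels beyond width one.

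## References

J. Aisenberg, M. L. Bonet, and S. Buss. 2-D Tucker is PPA complete. *J. Comput. Syst. Sci.*, 108, 2020.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

V. L. Dol'nikov. A generalization of the ham sandwich theorem. *Math. Notes*, 52, 1992.

K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39, 2010.

J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

A. Filos-Ratsikas and P. Goldberg. The complexity of splitting necklaces and bisecting ham sandwiches. *STOC*, 2019.

G. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 10, 1973.

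M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

D. Huh and A. Baidya. The missing invariance principle found: the reciprocal twin of invariant risk minimization. arXiv:2205.14546, 2022.

P. Kamath, A. Tangella, D. J. Sutherland, and N. Srebro. Does invariant risk minimization capture invariance? *AISTATS*, 2021.

K. Khezeli, A. Blaas, F. Soboczenski, N. Chia, and J. Kalantari. On invariance penalties for risk minimization. arXiv:2106.09777, 2021.

N. Megiddo and C. Papadimitriou. On total functions, existence theorems and computational complexity. *Theor. Comput. Sci.*, 81, 1991.

C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.*, 48, 1994.

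E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

T. Salimans and D. Kingma. Weight normalization. *NeurIPS*, 2016.

K. Sikorski, C. W. Tsay, and H. Woźniakowski. An ellipsoid algorithm for the computation of fixed points. *J. Complexity*, 9, 1993.

H. Wang, H. Si, B. Li, and H. Zhao. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.

Z. Wang, Y. Hu, P. Bühlmann, and Z. Guo. Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850, 2024.

R. Živaljević and S. Vrećica. An extension of the ham sandwich theorem. *Bull. London Math. Soc.*, 22, 1990.

## A Mathematical Proofs

### A.1 Proof of Results in Sections 2 and 3

*Proof of Lemma 1.* We have $\mathcal L(M\Phi)=\mathcal L(\Phi)$ for every invertible $M$. Differentiating at $M=I$ gives $\nabla\mathcal L\,\Phi^\top=0$. Hence $\Phi'\Phi'^\top=\Phi\Phi^\top+\eta^2\nabla\mathcal L\,\nabla\mathcal L^\top$. ∎

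**Lemma 2** (Živaljević and Vrećica, 1990; Dol'nikov, 1992). *Any $d-k$ continuous maps $s_j:\mathrm{Gr}(k,d)\to\mathbb R^d$ with $s_j(V)\in V$ have a common zero.*

We recall the argument. Together the maps form a section of a vector bundle of rank $k(d-k)=\dim\mathrm{Gr}(k,d)$. The section that projects the last $d-k$ coordinate vectors onto $V$ has exactly one zero. In the chart given by the row space of $[I\ M]$, this section is identified with $M$, so the zero is transversal. The number of zeros modulo 2 is the same for all transversal sections, so no section is nowhere zero.

*Proof of Theorem 1.* (a) Let $W_e(V)$ be the unique minimizer of $R_e$ among matrices with columns in $V$. It lies in $\{R_e\le R_e(0)\}$, which is compact because $R_e$ is convex with a unique minimizer.

Suppose $V_n\to V$, and let $W$ be a limit point of $W_e(V_n)$. Its columns lie in $V$. Passing to the limit in $R_e(W_e(V_n))\le R_e(\Pi_{V_n}W_e(V))$ gives $W=W_e(V)$. Thus $W_e$ is continuous.

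The columns of $W_e(V)-W_1(V)$, for $e\ge2$, are $m(E-1)\le d-k$ maps as in Lemma 2. A common zero is an invariant subspace. Choose $\Phi$ with orthonormal rows spanning it. Then the spectrum of $\Phi A_e\Phi^\top$ lies between the extreme eigenvalues of $A_e$.

(b) If $V$ is invariant of dimension $k$, then $B_e=A_eW-G_e$, where $W$ has columns in $V$ and each $G_e$ has columns in $V^\perp$. The tuples $(V,W,G_1,\dots,G_E)$ form a manifold of dimension

$$k(d-k)+km+Em(d-k)=Edm-k(k-k^\star).$$

For $k>k^\star$, its smooth image in $\mathbb R^{Edm}$ has measure zero. ∎

*Proof of Proposition 1.* Let $v=v_V$. Since $v^\top g_e(v)=0$, we have $G(v)=\sum_ev^\top A_ev$. The $E$ vectors $g_e(v)$ lie in $V^\perp$, which has dimension $E-1$. So $\sum_e\beta_eg_e(v)=0$ for some unit vector $\beta$, and

$$\lambda_{\min}(B^\top B)\le\Big\|\sum_e\beta_eA_ev\Big\|^2\le\sum_e\|A_ev\|^2\le\kappa a\,G(v).$$

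On the other hand, $\max G=E\,\bar b^\top\bar A^{-1}\bar b\le\lambda_{\max}(B^\top B)/a$. ∎

### A.2 Proof of Results in Sections 4 and 6

*Proof of Theorem 2.* A linear change of features transforms predictors and gradients dually, so it preserves $\rho$, $\chi$ and the iteration. We may therefore assume $\bar A=I$. Then $v_V=\Pi_V\bar b\in\mathcal B$ for every $V$. For $v\in\mathcal B$ and every contrast $\alpha$,

$$\|A_\alpha v-b_\alpha\|\ge(1-\chi)\|b_\alpha\|>0. \tag{2}$$

The linear map $M(v):\alpha\mapsto A_\alpha v-b_\alpha$ on $\{\sum_e\alpha_e=0\}$ is thus injective. Its range is $N(v)^\perp$, so $\dim N(v)=k^\star$.

(a) If $V$ is invariant and $v=v_V$, then $g_e(v)\perp V$ for all $e$, so $V\subseteq N(v)$. Hence $\dim V\le k^\star$, and equality forces $V=N(v)$ and $T(v)=v$.

Conversely, let $v\in\mathcal B$, $V=N(v)$ and $v'=T(v)$. Both $\bar g(v')$ and $g_e(v)-\bar g(v)$ are orthogonal to $V$. Therefore $\Pi_Vg_e(v')=\Pi_V(A_e-I)(v'-v)$, and (1) gives

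$$\rho(N(v))\le K\|T(v)-v\|^2,\qquad K=\sum_e\frac{\|A_e-I\|^2}{\lambda_{\min}(A_e)}. \tag{3}$$

In particular, fixed points give invariant subspaces.

(b) The case $r=0$ is trivial. Otherwise, move $v$ along a segment in $\mathcal B$. Let $P=MM^+$ be the projection onto the range of $M(v)$, so that $T(v)=(I-P)\bar b$. Its derivative is

$$\dot P=D+D^\top,\qquad D=(I-P)\dot MM^+$$

(Golub and Pereyra, 1973). Since $D=(I-P)DP$, we have $\|\dot P\|=\|D\|$. By (2),

$$\|D\|\le\sup_\alpha\frac{\|A_\alpha\dot v\|}{\|A_\alpha v-b_\alpha\|}\le\frac{\chi}{r(1-\chi)}\|\dot v\|.$$

Hence $\|\dot T\|\le L\|\dot v\|$.

(c) Now $L<1$, so Banach's theorem gives a unique fixed point and the convergence of $v_t$. The map $N$ is continuous on $\mathcal B$, so $V_t$ converges too. Finally, apply (3) with $\|v_{t+1}-v_t\|\le L^tr$. ∎

*Proof of Corollary 1.* The representation $Z_c$ is invariant and has width $d_c=k^\star$. Apply Theorem 2(a) and (c). ∎

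### A.3 Proof of Theorem 3: Upper Bounds

In this subsection, norms and inner products are those of $\bar A$. The map $T$ is computable exactly in polynomial time. If $r=0$, then $N(0)$ is a solution, so assume $r>0$. By (3), it suffices to find $v\in\mathcal B$ with $\|T(v)-v\|\le\eta$, where $\eta\le r$ and $\log(1/\eta)$ is polynomial in the input size.

*The case $\chi\le1/2$.* We follow the approach of Sikorski et al. (1993). The map $T$ is nonexpansive and has a fixed point $v^\star$ by Brouwer's theorem. Suppose $v\in\mathcal B$ and $h=v-T(v)$ has norm greater than $\eta$. Expanding $\|T(v)-v^\star\|^2\le\|v-v^\star\|^2$ gives $\langle h,v-v^\star\rangle\ge\|h\|^2/2$. So $h$ separates $v$ from

$$\mathcal C=\{u\in\mathcal B:\|u-v^\star\|\le\eta/2\}.$$

A point outside $\mathcal B$ is separated from $\mathcal C$ directly. Given such cuts, the central-cut ellipsoid method encloses $\mathcal C$ in an ellipsoid of any prescribed exponentially small volume in polynomial time (Grötschel et al., 1988, Chapter 3). But $\mathcal C$ contains a ball of radius $\eta/4$. The method must therefore query a point of $\mathcal B$ with $\|h\|\le\eta$.

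*The case $\chi\le\chi_0<1$.* Finding an $\eta$-approximate fixed point of a polynomial-time computable self-map of a box, with at most exponential Lipschitz constant, is in PPAD (Etessami and Yannakakis, 2010, Section 2). The map $\pi(v)=v/\max\{1,\|v\|^2/r^2\}$ is a $1$-Lipschitz retraction onto $\mathcal B$ that is computable in rational arithmetic. Apply the cited result to $T\circ\pi$ on a box containing $\mathcal B$. If $\|T(\pi v)-v\|\le\eta$, then applying $\pi$ to both points gives $\|T(\pi v)-\pi v\|\le\eta$. ∎

### A.4 Proof of Theorem 3: Hardness

The problem Pure-Circuit is PPAD-complete (Deligkas et al., 2022). An instance is a set of nodes, each the output of exactly one gate, with cycles allowed. One must assign values in $\{0,1,\bot\}$ so that the following hold.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

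**Lemma 3.** *Given affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^n$, it is PPAD-hard to find $p$ with*

$$\Big|p_l-\frac1{1+\ell_l(p)^2}\Big|\le10^{-3}\qquad\text{for all }l. \tag{4}$$

*This holds when each $\ell_l$ involves at most two variables and has coefficients bounded by $200$.*

*Proof.* Use the variables $q=\mathbf 1-p$. Then (4) says that $q_l$ is within $0.001$ of $\ell_l^2/(1+\ell_l^2)$. In particular $q_l\in[-0.001,1.001]$. Read node $l$ as $0$ if $q_l\le0.01$, as $1$ if $q_l\ge0.05$, and as $\bot$ otherwise. Then $|\ell_l|\le0.09$ forces the value $0$, and $|\ell_l|\ge0.24$ forces the value $1$.

For a PURIFY gate with input $u$ and outputs $v,w$, set

$$\ell_v=16(q_u-0.0045),\qquad \ell_w=8(q_u-0.01).$$

Node $v$ is $0$ if $q_u\le0.01$ and is $1$ if $q_u\ge0.02$. Node $w$ is $0$ if $q_u\le0.02$ and is $1$ if $q_u\ge0.05$. So the gate is satisfied.

For a NOR gate with inputs $u,v$ and output $w$, add a node $a$ and set

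$$\ell_a=100(q_u+q_v-0.009),\qquad \ell_w=1-q_a.$$

If both inputs are $0$, then $|\ell_a|\le1.1$, so $q_a\le0.55$ and $w$ is $1$. If some input is $1$, then $\ell_a\ge4$, so $q_a\ge0.94$ and $w$ is $0$. ∎

*Construction.* The gate in (4) is the real part of the solution $y_l$ of $(1+\mathrm i\ell_l)y_l=1$, which is a quadratic equation. We homogenize it. For $x\in\mathbb R^{2n}$, put $\zeta_l=x_l+\mathrm ix_{n+l}$. Let $L_l(s,x)$ be the linear form $s\,\ell_l(x_1/s,\dots,x_n/s)$. Define real quadratic forms $H_1,\dots,H_{2n}$ by

$$H_l(s,x)+\mathrm iH_{n+l}(s,x)=\big(s+\mathrm iL_l(s,x)\big)\zeta_l-s^2 .$$

Each involves at most five variables and has bounded coefficients.

Let $k\ge1$ be the desired width. Write $v=(t,x,z)\in\mathbb R\times\mathbb R^{2n}\times\mathbb R^{k-1}$. Fix a small rational $\tau>0$, then a small rational $c>0$, and put $\gamma=c/n$. Define environments $0,1,\dots,2n$ by

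$$\begin{aligned}v^\top A_0v&=\|v\|^2,& b_0^\top v&=t,\\ v^\top A_jv&=\|v\|^2+\tau\big(tx_j-\gamma H_j(\gamma^2t,x)\big),\qquad& b_j^\top v&=t+\tau x_j .\end{aligned}$$

Then $E=2n+1$, $d=2n+k$ and $k^\star=k$. Set $\varepsilon=\gamma^{12}$. Below, constants in $O(\cdot)$ depend only on $\tau$.

*The promise holds.* For small $c$ we have $\|A_j-I\|\le\tau$. For a contrast $\alpha=(\alpha_0,\alpha')$,

$$\|b_\alpha\|=\tau\|\alpha'\|>0,\qquad\|A_\alpha\|\le\tau\|\alpha'\|\big(\tfrac12+O(\gamma\sqrt n)\big),$$

because the form $t\,\alpha'^\top x$ has norm $\|\alpha'\|/2$. Also $\|\bar b\|\le1+\tau$ and $\|\bar A-I\|\le\tau$. Hence

$$\chi\le\Big(\frac{1+\tau}{1-\tau}\Big)^{3/2}\big(\tfrac12+O(c)\big)\le\chi_0$$

when $\tau$ and $c$ are small enough.

*Every solution solves (4).* Let $\dim V=k$ and $\rho(V)\le\gamma^{12}$, and write $v=v_V=(t,x,z)$. Then $\|v\|=O(1)$, and (1) gives

$$u^\top g_e(v)=O(\gamma^6\|u\|)\qquad\text{for all }u\in V\text{ and all }e. \tag{5}$$

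*Step 1: $x$ is small.* Take $u=v$ in (5). Environment $0$ gives $t^2\le\|v\|^2=t+O(\gamma^6)$, so $-O(\gamma^6)\le t\le1+O(\gamma^6)$. Subtracting environment $j$ from environment $0$ gives $(1-t)x_j+\gamma H_j(\gamma^2t,x)=O(\gamma^6)$. In complex form,

$$\big(1-t+\gamma^3t+\mathrm i\gamma L_l(\gamma^2t,x)\big)\zeta_l=\gamma^5t^2+O(\gamma^6). \tag{6}$$

The bracket has real part $\gamma^3+(1-t)(1-\gamma^3)\ge\gamma^3-O(\gamma^6)$. Hence $|\zeta_l|\le2\gamma^2$ for all $l$.

*Step 2: $t$ is close to $1$.* This step uses the width. Since $\dim V=k$ and $z$ has $k-1$ coordinates, $V$ contains a unit vector $u=(t',x',0)$. Let $\hat H_j$ be the symmetric bilinear form of $H_j$. Applying (5) to $g_j-g_0$ gives

$$(1-t/2)\,x'_j=\tfrac12t'x_j-\gamma\hat H_j\big((\gamma^2t,x),(\gamma^2t',x')\big)+O(\gamma^6)=O(\gamma^2).$$

So $x'_j=O(\gamma^2)$ for all $j$, and therefore $|t'|\ge1/2$. Now (5) for environment $0$ reads $t'(t-1)+x'^\top x=O(\gamma^6)$. This gives $1-t=O(n\gamma^4)$.

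*Step 3: decoding.* Put $y_l=\zeta_l/(\gamma^2t)$ and $p_l=\mathrm{Re}\,y_l$. Then $|y_l|\le3$ and $L_l(\gamma^2t,x)=\gamma^2t\,\ell_l(p)$. Dividing (6) by $\gamma^5t^2$ gives

$$\Big(1+\mathrm i\ell_l(p)+\frac{1-t}{\gamma^3t}\Big)y_l=1+O(\gamma).$$

By Step 2 the fraction is $O(n\gamma)=O(c)$. Since $|1+\mathrm i\ell_l(p)|\ge1$, we get $y_l=(1+\mathrm i\ell_l(p))^{-1}+O(c)$. Taking real parts gives (4) for small $c$. The vector $p$ is computable from $\Phi$ in polynomial time. ∎

### A.5 Proof of Results in Section 5.3

*Proof of Theorem 4.* For $\Phi=u^\top$, the classifiers are $w_e(u)=B_e^\top u/(u^\top A_eu)$, and

$$\rho=\min_w\sum_e(u^\top A_eu)\|w-w_e(u)\|^2 .$$

*Membership.* Since $m(E-1)=d-1$, the map $u\mapsto(w_e(u)-w_1(u))_{e\ge2}$ is an odd map from the boundary of the $d$-cube to $\mathbb R^{d-1}$. It is computable in polynomial time and has at most exponential Lipschitz constant. Finding an approximate zero of such a map is the Borsuk–Ulam problem, which lies in PPA (Papadimitriou, 1994; Aisenberg et al., 2020).

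*The source problem.* Discrete Ham Sandwich is PPA-complete (Filos-Ratsikas and Goldberg, 2019). In homogeneous coordinates, its input is nonempty sets $S_1,\dots,S_{m-1}\subset\mathbb Z^{m-1}\times\{1\}$. One seeks $\xi\ne0$ such that each of $\{p^\top\xi>0\}$ and $\{p^\top\xi<0\}$ contains at most half of every $S_i$.

For a suitable $\theta=2^{-\mathrm{poly}}$, it suffices to achieve this for the sets $\{p^\top\xi>\theta\}$ and $\{p^\top\xi<-\theta\}$, with $1/2\le\|\xi\|\le1$. To see this, let $\xi_l$ be a coordinate of largest magnitude, and consider the linear system

$$\xi'_l=\mathrm{sgn}\,\xi_l,\qquad p^\top\xi'\le0\ \text{ if }p^\top\xi\le\theta,\qquad p^\top\xi'\ge0\ \text{ if }p^\top\xi\ge-\theta .$$

The vector $\xi/|\xi_l|$ violates the inequalities by at most $2\sqrt m\,\theta$. The least possible violation is a rational number whose bit size is polynomial in the size of the point sets. For small enough $\theta$ it is therefore zero, and linear programming finds an exact solution $\xi'$.

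*Smoothing the sign function.* Let $M=\sum_i|S_i|$, $R=\max\|p\|$, $q=1+1/(4M)$ and $\Lambda=\pi/(2\log q)>6M$. Put

$$\psi(s)=\frac s{1+s^2},\qquad\sigma(s)=\sum_{|l|\le J}\psi(q^ls).$$

The function $x\mapsto\psi(e^x)$ has integral $\pi/2$ and total variation $1$. So for $s>0$, the sum over all $l\in\mathbb Z$ is within $1$ of $\Lambda$. On $[\theta,R]$, the omitted terms total at most $4Mq^{-J}(R+1/\theta)$, which is at most $1$ for a polynomially large $J$. Thus $\sigma$ is odd, $|\sigma|\le\Lambda+1$ everywhere, and $\sigma\ge\Lambda-2$ on $[\theta,R]$.

If more than half of $S_i$ had $p^\top\xi>\theta$, then $\sum_{p\in S_i}\sigma(p^\top\xi)\ge\Lambda-2M>1$. The other side is symmetric. List the vectors $q^lp$ as $a_1,\dots,a_n$, and let $G_i$ index those coming from $S_i$. It suffices to find $\xi$ with $1/2\le\|\xi\|\le1$ and

$$\Big|\sum_{j\in G_i}\psi(a_j^\top\xi)\Big|\le1\qquad\text{for all }i. \tag{7}$$

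*Construction.* Fix small rationals $\tau>0$ and then $c>0$. Let $a=\lceil\max_j\|a_j\|\rceil$ and $\delta=c/(na)^2$. The space of predictors is

$$\mathcal U=\Big\{u=(x_0,\dots,x_n)\in(\mathbb R^m)^{n+1}:\sum_{j\in G_i}a_j^\top x_j=0\text{ for all }i\Big\}.$$

The $m-1$ constraints involve disjoint variables, so $d=\dim\mathcal U=mn+1$. Put

$$h_j(u)=(1-\delta)x_0^\top x_j-\delta(a_j^\top x_0)(a_j^\top x_j)+\delta^2\|x_0\|^2,$$

and define $E=n+1$ environments by

$$\begin{aligned}u^\top A_0u&=\|u\|^2,& B_0^\top u&=x_0,\\ u^\top A_ju&=\|u\|^2+\tau h_j(u),\qquad& B_j^\top u&=x_0+\tau x_j .\end{aligned}$$

Then $k^\star=1$ and $|h_j(u)|\le\|u\|^2$. Gram–Schmidt with approximate normalization gives a nearly orthonormal rational basis of $\mathcal U$. In this basis $\kappa(A_e)\le\kappa_0$ for small $\tau$.

*Decoding.* Let $u$ be a unit vector with $\rho\le\delta^6$. Since

$$w_j-w_0=\frac{\tau(x_j-h_jx_0)}{1+\tau h_j},$$

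we have $x_j=h_jx_0+O(\delta^3)$. Substitute this into the definition of $h_j$, and write $t=\|x_0\|^2\in[0,1]$. This gives

$$\big(1-t+\delta t+\delta(a_j^\top x_0)^2\big)h_j=\delta^2t+O(\delta^3).$$

The bracket is at least $\delta$. Hence $h_j=O(\delta)$, $x_j=O(\delta)$ and $1-t=O(n\delta^2)$. Using these bounds in the same equation yields

$$\frac{h_j}\delta=\frac1{1+(a_j^\top x_0)^2}+O(n\delta),\qquad\frac{a_j^\top x_j}\delta=\psi(a_j^\top x_0)+O(na\delta).$$

Sum the second identity over $j\in G_i$. The left side vanishes because $u\in\mathcal U$, and the total error is $O(n^2a\delta)=O(c)$. So $\xi=x_0$ satisfies (7) for small $c$. ∎

*Proof of Proposition 2.* Given $a\in\mathbb Z^d$, it is NP-hard to decide whether a nonempty set of its entries sums to zero. Let $f_i$ be the coordinate vectors. Take the environments $(I,\mathbf 1)$ and $(I,\mathbf 1+a)$, together with $(I+f_if_i^\top,\mathbf 1+f_i)$ for $i<d$.

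The vectors $b_e$ span $\mathbb R^d$, so an invariant line has a nonzero predictor. An invariant line therefore exists exactly when some $v\neq0$ satisfies $v^\top g_e(v)=0$ for all $e$. These equations say that $v\in\{0,1\}^d$ and $a^\top v=0$. ∎
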